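# Estimating misinformation risk within time constraints: an FPRAS for every subadditive threshold model

Claude

*Autonomous unpublished manuscript*

**Abstract** Plans for restricting misinformation rely on the probability that a user is reached before a deadline, and on the reduction in spread obtained by removing a set of users. Both are #P-hard to compute, and direct simulation needs exponentially many runs when they are exponentially small. We give a fully polynomial randomized approximation scheme (FPRAS) for both quantities, on arbitrary directed networks and for every deadline. It works in the general threshold model whenever the activation functions are monotone, subadditive and efficiently computable. This includes the linear threshold, independent cascade and submodular threshold models. Subadditivity is the exact boundary: if one non-subadditive function is allowed alongside truncated linear functions, even an approximation within $2^{n^{1/7}}$ on $n$ nodes is NP-hard. For the linear threshold model, we also obtain a randomized $(1-1/e-\epsilon)$-approximation for maximizing misinformation restriction that runs in polynomial time for arbitrary costs.

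**Keywords** Approximation algorithm · Social networks · Misinformation · Threshold models · Network reliability

## 1 Introduction

A false story posted on an online social network can reach distant users within a few hops. An operator who knows its sources faces two questions. How likely is the story to reach a given user in the time available? How much would the spread fall if certain accounts were removed? Any method that compares interventions must answer such questions.

Pham et al. (2018) formulated the *Maximizing Misinformation Restriction* (MMR) problem in the linear threshold (LT) model. Given sources, removal costs, a budget and a deadline $d$, it asks for a set $A$ that maximizes the expected reduction $h(A)$ in spread. They proved that $h$ is monotone and submodular, which gives a constant approximation ratio when $h$ can be evaluated. They also proved that evaluating $h$ is #P-hard. Their sampling algorithm therefore has a guarantee stated in terms of its estimation error.

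This leaves open whether that error can be controlled in polynomial time. An event of probability $p$ is seen about once in $1/p$ simulations, and the probability of reaching a user can decay exponentially with distance. If only such users are affordable, the optimum of MMR is itself exponentially small. The same obstacle arises in every standard diffusion model.

We remove this obstacle and identify the property of a model that makes it removable. Our contributions are as follows.

- In every general threshold model with efficiently computable subadditive activation functions, we give an FPRAS for the probability that a node is active by round $d$. We can also approximately sample the cascade conditioned on this event (Theorem 2 and Corollary 1). The network may have cycles, and the probability may be arbitrarily small.
- We show that the class of subadditive functions cannot be enlarged unless NP = RP. Any single non-subadditive function, used together with truncated linear functions, makes approximation NP-hard (Theorem 1).
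- In the same subadditive models, we construct one weighted sample of polynomial size that estimates $h(A)$ within $1\pm\epsilon$ for all sets $A$ at once (Theorem 3).
- In the LT model, we deduce a randomized $(1-1/e-\epsilon)$-approximation for MMR whose running time is polynomial for all costs, budgets and deadlines (Theorem 4).

The algorithm follows a weighted pool of partial cascades. After each step it thins the pool at random, while keeping many representatives of every event "node $u$ became active in round $s$". Two inequalities show that this is enough. First, the chance that a partial cascade reaches a node $z$ is at most the sum of the chances that its active nodes would do so alone. Second, the probability of reaching $u$, multiplied by the probability that $u$ alone reaches $z$ in the remaining time, is at most the probability of reaching $z$. Together they imply that no single thinning decision has much effect on any estimate.

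### 1.1 Related work

Kempe et al. (2003) introduced the LT, independent cascade (IC), triggering and general threshold models in the form used here. Computing the spread is #P-hard under IC (Chen et al. 2010a) and LT (Chen et al. 2010b). Kimura et al. (2009) and Khalil et al. (2014) studied limiting the spread by deleting edges.

Sampling methods estimate the total spread efficiently (Borgs et al. 2014; Nguyen et al. 2017; Seddighin 2026), but do not give a relative error for a rarely activated node. Path enumeration (Goyal et al. 2011) and message passing (see Požar and Krész 2026) produce estimates for individual nodes without such a guarantee.

Under IC with no deadline, the activation probability is two-terminal network reliability, which is #P-hard (Valiant 1979). The closest earlier result that we know is the FPRAS of Feng and Guo (2024) for acyclic networks. It propagates estimates and samples together, following Arenas et al. (2021). Reliability without a deadline has a large literature of its own, and we claim no priority for that special case. Our contribution is the theorem for all subadditive models and all deadlines, with its converse. We know of no earlier FPRAS on networks with cycles for LT, for submodular thresholds, or for IC with a deadline. Amarilli et al. (2026) study the complexity of length-constrained reliability on graphs of bounded treewidth.

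Several ingredients come from earlier work. Splitting and random deletion go back to Kahn and Harris (1951); see also Aldous and Vazirani (1994). Pruning only the particles below a weight cutoff is used by Fearnhead and Clifford (2003). Our choice of cutoff is a form of sensitivity sampling (Langberg and Schulman 2010).

The proof of Lemma 2 adapts the antisense coupling of Mossel and Roch (2010). Their theorem concerns final active sets and submodular functions, whereas we need fixed rounds and assume only subadditivity. Li et al. (2017) and Schoenebeck and Tao (2019) amplify non-submodular nodes into AND gates to prove hardness of influence maximization. Section 3 uses that idea for estimation.

### 1.2 Organization

Section 2 defines the model and the problems. Section 3 proves the hardness result. Section 4 presents the approximation scheme, and Section 5 applies it to misinformation restriction. Section 6 concludes. Two lemmas are proved in the Appendix.

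## 2 Model and problem definitions

Table 1 lists the main notation.

**Table 1** Table of symbols

| Notation | Description |
|---|---|
| $V=\{v_1,\dots,v_n\}$ | The nodes |
| $S$, $d$ | The nonempty set of sources, and the deadline |
| $f_v$, $\theta_v$ | The activation function and threshold of $v$ |
| $I_t$ | The nodes active after round $t$ |
| $p_t(X,z)$ | The probability that $z\in I_t$ when the source set is $X$ |
| $h(A)$ | The expected reduction in $\lvert I_d\rvert$ caused by removing $A$ |

### 2.1 Diffusion model

#### 2.1.1 Time constraint general threshold model

Every node $v$ has a monotone *activation function* $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$, which depends only on the in-neighbors of $v$. We assume that its values are rational and computable in time polynomial in the input size. The function is *subadditive* if
$$f_v(X\cup Y)\le f_v(X)+f_v(Y)\qquad\text{for all }X,Y\subseteq V.$$

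The thresholds $\theta_v$ are independent and uniform on $(0,1]$. Set $I_t=\emptyset$ for $t<0$, $I_0=S$, and
$$I_t=I_{t-1}\cup\{v:\theta_v\le f_v(I_{t-1})\}\qquad(t\ge1).\tag{1}$$
The process stabilizes within $n$ rounds. We therefore assume $1\le d\le n$, where $d=n$ means that there is no deadline. We write $p_t(u,z)$ for $p_t(\{u\},z)$, and put $p_t=0$ for $t<0$.

The *history* of the cascade is $(I_0,\dots,I_d)$. Fixing the history up to some round confines each threshold to an interval, so the thresholds remain independent under this conditioning. In particular, given $I_0,\dots,I_{t-1}$, the inactive nodes $v$ join $I_t$ independently, with probabilities
$$\lambda_v=\frac{f_v(I_{t-1})-f_v(I_{t-2})}{1-f_v(I_{t-2})}.\tag{2}$$

#### 2.1.2 Standard special cases

Every submodular activation function is subadditive. This includes the following.

- *LT:* $f_v(X)=\sum_{u\in X}w(u,v)$, where the weights entering $v$ are nonnegative and sum to at most 1.
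- *Truncated linear:* $f_v(X)=\min\{1,\sum_{u\in X}w(u,v)\}$, with arbitrary nonnegative weights.
- *IC:* $f_v(X)=1-\prod_{u\in X}(1-w(u,v))$.
- *Triggering:* $f_v(X)=\Pr[T_v\cap X\ne\emptyset]$ for a random set $T_v$.

In the triggering description, each $v\notin S$ independently draws $T_v$, and the edges from $T_v$ to $v$ are *live*. The sets of nodes within $t$ live edges of $S$ also obey (2), so they have the same law as the sets $I_t$ (Kempe et al. 2003). Under IC, edges are live independently. Under LT, $v$ has at most one live incoming edge, and it is $(u,v)$ with probability $w(u,v)$.

A *scenario* is a random object that determines the history and can be drawn efficiently from its conditional law given the history. We use two kinds.

The first is the vector of thresholds, which is available in every model. Given the history, each threshold is uniform on a known interval, and its bits can be generated as needed.

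The second is the live-edge graph of the LT model. Given the history, the choices of the nodes are independent. A node activated in round $t\ge1$ chooses its parent from $I_{t-1}\setminus I_{t-2}$ in proportion to the weights. A node outside $I_d$ makes its original choice, conditioned on having no parent in $I_{d-1}$.

### 2.2 Problem definition

Removing $A\subseteq V\setminus S$ means that the nodes of $A$ never become active. Let $I_d^A$ be the resulting active set after round $d$, and let
$$h(A)=\mathbb E|I_d|-\mathbb E|I_d^A|.$$

An *FPRAS* for a nonnegative quantity returns an estimate within a factor $1\pm\epsilon$, with probability at least $1-\delta$. Its running time must be polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

**Definition 1** (Risk estimation) Given the activation functions, $S$ and $d$, approximate $p_d(S,z)$ for a given node $z$, or $h(A)$ for a given set $A$.

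**Definition 2** (MMR; Pham et al. 2018) Given an LT network, $S$, $d$, costs $c(u)\ge0$ and a budget $L$, find $A\subseteq V\setminus S$ with $\sum_{u\in A}c(u)\le L$ that maximizes $h(A)$.

## 3 Hardness and complexity

We first show that any violation of subadditivity, however small, can be amplified.

**Theorem 1** *Fix a monotone rational-valued function $g:2^{\{1,\dots,r\}}\to[0,1]$ with $g(\emptyset)=0$ that is not subadditive. Consider acyclic networks with one source and $d=n$, in which every activation function is truncated linear or a copy of $g$. On these networks it is NP-hard to approximate $p_d(S,z)$, or $h(\{z\})$, within a factor $2^{n^{1/7}}$.*

*Proof* By monotonicity, there are disjoint sets $X,Y$ with
$$\gamma:=g(X\cup Y)-g(X)-g(Y)>0.$$
Put $a=g(X\cup Y)$. In an acyclic network with no deadline, we may determine the final states in topological order, using a fresh threshold at each node. We first build an AND gadget and then reduce from Vertex Cover.

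**Construction of the gadget.** A *copy* of a node has a single incoming edge from that node, of weight 1. A *gate* on nodes $x,y$ is a node with function $g$. Its inputs in $X$ are copies of $x$, its inputs in $Y$ are copies of $y$, and its other inputs are never active. If $x$ and $y$ are independently active with probability $P$, the gate is active with probability
$$(a-\gamma)P+\gamma P^2.\tag{3}$$

Let $m$ be a large even integer. A gadget with inputs $x,y$ has layers $L_0,\dots,L_m$, each of $m$ nodes. Let $P_j$ be the active fraction of $L_j$. A *sampler* on $L_j$ is a node with an edge of weight $1/m$ from every node of $L_j$.

- Layer $L_0$ consists of $m/2$ copies of each input.
- For $j<m$, create $m$ gates, each on its own two samplers on $L_j$. Let $G_j$ be the number of these gates that are active.
- Every node of $L_{j+1}$ has activation function $\min\{1,G_j/(a'm)\}$, where $a'=a-\gamma/8>0$.
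- The output of the gadget is a sampler on $L_m$.

**Accuracy of the gadget.** Constants below depend only on $g$. If $P_j=1$, then $G_j$ is binomial with mean $am$. By Hoeffding's inequality, $G_j\ge a'm$, and hence $P_{j+1}=1$, except with probability $e^{-\Omega(m)}$. So two active inputs give an active output except with probability $me^{-\Omega(m)}$.

Now suppose $P_j\le3/4$, and put $\varrho=(a-\gamma/4)/a'<1$. By (3), the gates are independently active with probability at most $\varrho a'P_j$. Therefore $\mathbb E[P_{j+1}\mid P_j]\le\varrho P_j$. Applying Hoeffding's inequality first to $G_j$ and then to $L_{j+1}$ also gives $P_{j+1}\le3/4$, except with probability $e^{-\Omega(m)}$.

If at most one input is active, then $P_0\le1/2$. The output is then active with probability at most $\varrho^m+me^{-\Omega(m)}$. Thus, for every state of its inputs, the gadget computes their AND with error probability $e^{-\Omega(m)}$.

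**Reduction.** Take a graph with $\ell\ge3$ vertices and at least two edges, and let $k$ be the size of its smallest vertex cover. Put $q=2^{-4\ell}$. For each vertex, create a node joined from the source by an edge of weight $q$. For each edge, create a truncated linear node that computes the OR of its two endpoints. Combine the edge nodes by a chain of AND gadgets, and call the last output $z$.

The active vertices form a cover with probability between $q^k$ and $2^\ell q^k$. Choose $m=O(\ell^2)$ so that the probability of any gadget erring is at most $q^\ell/2$. Then
$$q^k/2\le p_n(S,z)\le2^{\ell+1}q^k.$$
The ranges for consecutive values of $k$ are separated by a factor $2^{3\ell-2}>2^{2\ell}$. An approximation within $2^\ell$ therefore determines $k$. The network has $n=O(\ell^2m^2)=O(\ell^6)$ nodes, so $n^{1/7}\le\ell$ for large $\ell$. Finally, $z$ has no outgoing edge, so $h(\{z\})=p_n(S,z)$. □

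## 4 Approximation algorithms

From now on, all activation functions are subadditive.

### 4.1 Bounding the future of a cascade

We need sources that start at different times. A *schedule* is a map $\tau:V\to\{0,1,\dots\}\cup\{\infty\}$. The *scheduled process* starts from $I_{-1}=\emptyset$ and follows (1) for $t\ge0$, except that it also adds $v$ to $I_t$ when $\tau(v)=t$. Let $q_t(\tau,z)$ be the probability that $z\in I_t$ in this process.

**Lemma 1** *For all nodes $u,z$ and all $s,t\ge0$,*
$$p_s(S,u)\,p_t(u,z)\le p_{s+t}(S,z).$$

**Lemma 2** *For every schedule $\tau$, node $z$ and round $t$,*
$$q_t(\tau,z)\le\sum_{u:\tau(u)<\infty}p_{t-\tau(u)}(u,z).$$

Both lemmas are proved in the Appendix. Lemma 2 is the only place where subadditivity is used.

We reveal the history in $nd$ *steps* $(t,i)$, taken in lexicographic order. Step $(t,i)$ decides whether $v_i$ becomes active in round $t$. A *partial history* $x$ records the outcomes of an initial sequence of steps. We consider only partial histories of positive probability.

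A *mark* of $x$ is a pair $(u,s)$ such that $x$ records that $u$ became active in round $s$. Each source $u$ gives the mark $(u,0)$. There are at most $n(d+1)$ possible marks.

**Lemma 3** *For every partial history $x$, node $z$ and round $D\le d$,*
$$\Pr[z\in I_D\mid x]\le\sum_{(u,s)\text{ mark of }x}p_{D-s}(u,z).$$

*Proof* Let $\tau$ schedule every marked node at its recorded round, and leave the other nodes unscheduled. Given $x$, the thresholds are independent, and an unmarked node $v$ has a threshold uniform on an interval $(b_v,1]$.

For unmarked $v$, put $\theta'_v=(\theta_v-b_v)/(1-b_v)\le\theta_v$. For marked $v$, draw a fresh uniform $\theta'_v$. Given $x$, the values $\theta'_v$ are independent and uniform on $(0,1]$.

By induction on the round, the true cascade is contained in the process with schedule $\tau$ and thresholds $\theta'$. Indeed, a marked node is scheduled exactly when it becomes active in the true cascade. An unmarked node has a threshold that is no larger, and sees an active set that is no smaller. The conditional probability is thus at most $q_D(\tau,z)$, and Lemma 2 applies. □

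### 4.2 The split-and-prune algorithm

The algorithm keeps a *pool* of partial histories $x$ with positive weights $\omega(x)$. Let $W(u,s)$ be the total weight of the members that have the mark $(u,s)$. Given an integer parameter $N$, define
$$\rho(x)=\sum_{(u,s)\text{ mark of }x}\frac1{W(u,s)},\qquad \kappa(x)=2^{\lfloor\log_2(1/(N\rho(x)))\rfloor}.\tag{4}$$
Thus $1/(2N\rho(x))<\kappa(x)\le1/(N\rho(x))$. A history with a rare mark has a small cutoff $\kappa(x)$, which protects it from deletion.

---

**Algorithm 1:** Split-and-Prune (SP)

**Data:** Activation functions, $S$, $d$, $N$.
**Result:** A list of weighted scenarios.

1. Start with the single partial history in which only $S$ is active, with weight 1.
2. For each step $(t,i)$ in order:
   - *Split.* Replace each member $x$ in which $v_i$ is inactive by its two extensions. Give weight $\omega(x)\lambda_{v_i}$ to the one that activates $v_i$, and $\omega(x)(1-\lambda_{v_i})$ to the other, using (2). Discard members of weight zero.
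   - Compute $\kappa(x)$ for all members by (4).
   - *Prune.* Independently for each $x$ with $\omega(x)<\kappa(x)$, raise its weight to $\kappa(x)$ with probability $\omega(x)/\kappa(x)$, and delete it otherwise.
3. Compute $\kappa(x)$ for the final pool.
4. *Complete.* Replace each $x$ by $\lceil\omega(x)/\kappa(x)\rceil$ copies that share its weight equally. For each copy, independently draw a scenario conditioned on $x$.
5. Return these scenarios with their weights.

---

A *test* is a function $\psi$ of the scenario such that
$$0\le\psi\le\mathbf 1[z\in I_D]$$
for a specified node $z$ and round $0\le D\le d$. Its *scale* is $\mu=p_D(S,z)$. Its *estimate* $\widehat\psi$ is the weighted sum of its values on the returned scenarios. The algorithm does not depend on which tests are later evaluated, apart from the choice of $N$.

**Theorem 2** *Suppose all activation functions are subadditive. Let $\epsilon,\delta\in(0,1)$, and fix tests $\psi_1,\dots,\psi_K$ with scales $\mu_1,\dots,\mu_K$. Run Algorithm 1 with*
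$$N=\left\lceil\frac{20\,nd}{\epsilon^2}\ln\frac{4(K+n(d+1))}{\delta}\right\rceil.$$
*With probability at least $1-\delta$, the pool always has $O(ndN)$ members, at most $O(ndN)$ scenarios are returned, and*
$$|\widehat\psi_j-\mathbb E\psi_j|\le\epsilon\mu_j\qquad\text{for all }j.$$

*Proof* Call the $nd$ prunings and the final completion the *random stages*.

**Size of the pool.** Whenever the cutoffs are computed, (4) gives
$$\sum_x\frac{\omega(x)}{\kappa(x)}\le2N\sum_{(u,s)}\ \sum_{x\text{ with mark }(u,s)}\frac{\omega(x)}{W(u,s)}\le2Nn(d+1).\tag{5}$$
The number of members that survive a pruning is a sum of independent indicators, with mean at most the left side of (5). By the Chernoff bound, it exceeds $4Nn(d+1)$ with probability at most $e^{-N}$. A split at most doubles the size. By (5), the completion adds at most $2Nn(d+1)$ members. The size bounds therefore fail with probability at most $nd\,e^{-N}\le\delta/2$.

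**A martingale for each test.** Fix a test $\psi$, with node $z$, round $D$ and scale $\mu$. If $\mu=0$, its estimate is zero, so assume $\mu>0$. Put
$$F(x)=\mathbb E[\psi\mid x],\qquad M_\psi=\sum_x\omega(x)F(x).$$
During the completion, replace $F(x)$ by the value of $\psi$ as each scenario is drawn.

A split leaves $M_\psi$ unchanged, as does dividing a member into copies. Expose the pruning decisions and the scenario draws one at a time. Each preserves $M_\psi$ in conditional expectation. Hence $M_\psi$ is a martingale that starts at $\mathbb E\psi$ and ends at $\widehat\psi$.

Write $M_{u,s}$ for the martingale of the test $\mathbf 1[u\in I_s]$. Call a pool *sound* if
$$M_{u,s}\le2p_s(S,u)\qquad\text{for all }u\in V\text{ and }0\le s\le d.$$
Stop all the martingales at the beginning of the first random stage whose pool is not sound.

**The effect of one member.** Consider a random stage that begins with a sound pool. A member with the mark $(u,s)$ contributes its full weight to $M_{u,s}$. So $W(u,s)\le2p_s(S,u)$. For every mark present in the pool, Lemma 1 now gives
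$$p_{D-s}(u,z)\le\frac{2\mu}{W(u,s)}.$$
This also holds when $s>D$, since the left side is then zero. Sum over the marks of $x$ and apply Lemma 3 to get $\Pr[z\in I_D\mid x]\le2\mu\rho(x)$. Therefore
$$\kappa(x)F(x)\le\kappa(x)\Pr[z\in I_D\mid x]\le\frac{2\mu}{N}.\tag{6}$$

**Increments and variance.** The pruning decision for $x$ changes $M_\psi$ by at most $\kappa(x)F(x)\le2\mu/N$. Its conditional variance is at most
$$\omega(x)\kappa(x)F(x)^2\le\frac{2\mu}N\,\omega(x)F(x).$$

In the completion, consider a copy of $x$ with weight $\omega'\le\kappa(x)$. The history $x$ is now complete. If $z\notin I_D$ in $x$, this copy contributes zero throughout. Otherwise (6) gives $\omega'\le2\mu/N$. The draw then changes $M_\psi$ by at most $2\mu/N$, with conditional variance at most
$$\omega'^2\,\mathbb E[\psi^2\mid x]\le\frac{2\mu}{N}\,\omega'F(x).$$

At the beginning of the stage, $M_\psi\le M_{z,D}\le2\mu$. In both cases, the conditional variances of the stage therefore sum to at most $4\mu^2/N$. The stopped martingale thus has increments bounded by $b=2\mu/N$, and total conditional variance at most $v=4(nd+1)\mu^2/N$.

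**Concentration.** Freedman's (1975) inequality says that such a martingale ever deviates from its initial value by $y$ or more with probability at most $2\exp(-y^2/(2v+2by/3))$. For $y=\epsilon\mu$, this is at most
$$2\exp\!\left(-\frac{\epsilon^2N}{8(nd+1)+4/3}\right)\le2\exp\!\left(-\frac{\epsilon^2N}{20\,nd}\right).$$

Apply this bound to the $K$ given tests and to the $n(d+1)$ tests $\mathbf 1[u\in I_s]$. With probability at least $1-\delta/2$, none of their stopped martingales deviates by more than $\epsilon$ times its scale. Stopping requires some $M_{u,s}$ to exceed twice its initial value, which would be a larger deviation. So on this event no stopping occurs, and all the estimates satisfy the stated bound. □

**Complexity** We abort if the size bound fails. There are $nd$ steps, each using $O(n)$ operations per member. The total is
$$O(n^3d^2N)=O\!\left(n^4d^3\epsilon^{-2}\log(nK/\delta)\right)$$
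arithmetic operations, random choices and evaluations of activation functions. This also covers the completion.

The numbers have polynomial length. Every weight in the pool is a power of two times a product of at most $nd$ factors $\lambda_v$ or $1-\lambda_v$. Pruning never lowers a surviving weight, and never raises one above the total weight of the pool before that pruning. The exponents of the powers of two are therefore polynomially bounded.

**Corollary 1** *In every subadditive model, $p_d(S,z)$ has an FPRAS. If $p_d(S,z)>0$, a scenario conditioned on $z\in I_d$ can be sampled within total variation distance $\epsilon$, in time polynomial in the input size and $1/\epsilon$.*

*Proof* For the first claim, use the test $\mathbf 1[z\in I_d]$, whose expectation equals its scale.

For the second, run Algorithm 1 with $K=2$ and with both error parameters equal to $\epsilon/8$. Among the returned scenarios with $z\in I_d$, choose one in proportion to its weight. If there is none, or the run aborts, return anything.

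Fix an event $\mathcal E\subseteq\{z\in I_d\}$, and apply Theorem 2 to the indicators of $\mathcal E$ and $\{z\in I_d\}$. With probability at least $1-\epsilon/8$, the ratio of their estimates is within $(\epsilon/4)/(1-\epsilon/8)$ of $\Pr[\mathcal E\mid z\in I_d]$. Hence the output lies in $\mathcal E$ with the correct probability, up to an error of $\epsilon$. This holds for every $\mathcal E$. □

Theorem 1 and Corollary 1 give a dichotomy. Suppose NP ≠ RP, and consider a class of efficiently computable activation functions that contains the truncated linear functions. Then activation probabilities have an FPRAS for this class if and only if all its members are subadditive.

Two special cases can be stated without reference to diffusion.

**Corollary 2** *The following quantities have an FPRAS, for any given nodes $s,z$ and length bound $d$.*

(a) *The probability that there is an $s$–$z$ path with at most $d$ edges, in a directed or undirected graph whose edges survive independently with given probabilities.*

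(b) *The sum of $\prod_{e\in P}w(e)$ over the simple $s$–$z$ paths $P$ with at most $d$ edges, in a directed graph whose weights are nonnegative and sum to at most 1 over the edges entering each node.*

*Proof* The directed case of (a) is $p_d(s,z)$ under IC. In an undirected graph, breadth-first search from $s$ needs to examine each edge at most once. Replacing each edge by two independent opposite edges therefore preserves the law of the distances from $s$.

The sum in (b) is $p_d(s,z)$ under LT. Each path is live with probability equal to its weight, and at most one simple $s$–$z$ path is live. □

## 5 Algorithms for misinformation restriction

For a scenario of either kind, let $Y_A=|I_d|-|I_d^A|$, where both cascades are evaluated on that scenario. Then $h(A)=\mathbb EY_A$. Let $\widehat h(A)$ be the weighted sum of $Y_A$ over the output of Algorithm 1.

**Theorem 3** *In every subadditive model, Algorithm 1 can be run in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$ so that, with probability at least $1-\delta$,*
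$$(1-\epsilon)h(A)\le\widehat h(A)\le(1+\epsilon)h(A)\qquad\text{for all }A\subseteq V\setminus S.$$

*Proof* Removing $A$ can only shrink the cascade, and it loses every node of $A\cap I_d$. Hence $Y_A\ge|A\cap I_d|$, and
$$h(A)\ge\sum_{z\in A}p_d(S,z).\tag{7}$$
If $A\cap I_d=\emptyset$, the two cascades agree through round $d$, so $Y_A=0$.

For $z\in A$, define
$$\psi_{A,z}=\frac{Y_A}{n}\,\mathbf 1[z\text{ is the node of smallest index in }A\cap I_d].$$
This is a test of scale $p_d(S,z)$, and $Y_A=n\sum_{z\in A}\psi_{A,z}$.

Apply Theorem 2 to these at most $n2^n$ tests, with accuracy $\epsilon/n$. The parameter $N$ remains polynomial because it depends only logarithmically on the number of tests. By (7), for every $A$,
$$|\widehat h(A)-h(A)|\le n\sum_{z\in A}\frac\epsilon n\,p_d(S,z)\le\epsilon h(A).\qquad\square$$

**Theorem 4** *For arbitrary costs, budget and deadline, MMR in the LT model has a randomized $(1-1/e-\epsilon)$-approximation. It succeeds with probability at least $1-\delta$, and runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

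*Proof* Apply Theorem 3 with accuracy $\epsilon/2$, using live-edge graphs as scenarios. In such a graph, each node of $I_d$ has a unique live path from $S$. It is lost after removing $A$ exactly when that path meets $A$.

Thus $\widehat h$ is an explicit weighted coverage function of polynomial size. Its elements are the pairs consisting of a returned scenario and a node active in it. Each element has the weight of its scenario and is covered by the non-source nodes on its live path.

Khuller et al. (1999) give a polynomial-time $(1-1/e)$-approximation for maximizing weighted coverage under a budget. Let $A$ be its output for $\widehat h$, and let $A^*$ be optimal for $h$. Then
$$h(A)\ge\left(1-\frac1e\right)\frac{1-\epsilon/2}{1+\epsilon/2}\,h(A^*)\ge\left(1-\frac1e-\epsilon\right)h(A^*).\qquad\square$$

## 6 Conclusion

In subadditive threshold models, activation probabilities and the benefit of removing nodes can be approximated in polynomial time, for every deadline and however small they are. Unless NP = RP, no further activation function can be added to this class. In the LT model, this makes the constant-factor guarantee for MMR achievable in polynomial time for all costs.

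The running time is a polynomial of high degree, and we have not evaluated the algorithm experimentally. Reducing that degree and finding a deterministic scheme are natural next problems.

## Appendix

*Proof of Lemma 1* Run the cascades from $S$ and from $\{u\}$ on the same thresholds. Denote their active sets by $I_j$ and $I'_j$. The events $\{u\in I_s\}$ and $\{z\in I'_t\}$ are both preserved when thresholds are lowered. By Harris's (1960) inequality, two decreasing events in independent random variables are positively correlated. So both occur with probability at least $p_s(S,u)\,p_t(u,z)$.

If $u\in I_s$, then monotonicity of the activation functions gives $I'_j\subseteq I_{s+j}$ for all $j\ge0$, by induction on $j$. When both events occur, we therefore have $z\in I_{s+t}$. □

*Proof of Lemma 2* A schedule whose only finite entry is $\tau(u)$ activates $z$ by round $t$ with probability $p_{t-\tau(u)}(u,z)$. By induction on the number of scheduled nodes, it suffices to prove
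$$q_t(\min\{\tau',\tau''\},z)\le q_t(\tau',z)+q_t(\tau'',z)\tag{8}$$
for any two schedules, where the minimum is taken pointwise.

Draw independent uniform variables $U_v\in(0,1)$. Let $I'$ be the process with schedule $\tau'$ and thresholds $U_v$. Let $I''$ be the process with schedule $\tau''$ and thresholds $1-U_v$. We construct a third process $J_t=J'_t\cup J''_t$ that is contained in $I'_t\cup I''_t$ and has the law of the process with schedule $\min\{\tau',\tau''\}$.

All sets are empty at negative times. Set $\alpha_v(-1)=\beta_v(-1)=0$. At the beginning of round $t\ge0$, choose $\alpha_v(t)\ge\alpha_v(t-1)$ and $\beta_v(t)\ge\beta_v(t-1)$ so that
$$\alpha_v(t)\le f_v(J'_{t-1}),\qquad\beta_v(t)\le f_v(J''_{t-1}),\qquad\alpha_v(t)+\beta_v(t)=f_v(J_{t-1}).\tag{9}$$
This is possible. The previous values satisfy the two upper bounds by monotonicity, and subadditivity gives
$$\alpha_v(t-1)+\beta_v(t-1)=f_v(J_{t-2})\le f_v(J_{t-1})\le f_v(J'_{t-1})+f_v(J''_{t-1}).$$
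To fix a rule, raise $\alpha_v$ as far as (9) allows, and then raise $\beta_v$. The new values depend only on the earlier sets $J'$ and $J''$.

Nodes already in $J'$ or $J''$ stay there. In round $t$, each $v\notin J_{t-1}$ follows the first applicable rule:

1. If $\tau'(v)=t$, it joins $J'$.
2. If $\tau''(v)=t$, it joins $J''$.
3. If $U_v\le\alpha_v(t)$, it joins $J'$.
4. If $1-U_v\le\beta_v(t)$, it joins $J''$.

If no rule applies, it stays inactive. The upper bounds in (9) give $J'_t\subseteq I'_t$ and $J''_t\subseteq I''_t$ by induction on $t$.

It remains to identify the law of $J$. Fix the history of $(J',J'')$ through round $t-1$. This determines all the values $\alpha_v,\beta_v$ through round $t$, and imposes a separate condition on each $U_v$. The variables $U_v$ for $v\notin J_{t-1}$ are therefore conditionally independent, and each is uniform on
$$\bigl(\alpha_v(t-1),\,1-\beta_v(t-1)\bigr).$$
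This interval has length $1-f_v(J_{t-2})$.

If such a node is not scheduled for round $t$, it joins exactly when $U_v$ lies in
$$\bigl(\alpha_v(t-1),\alpha_v(t)\bigr]\ \cup\ \bigl[1-\beta_v(t),\,1-\beta_v(t-1)\bigr).$$
Since $\alpha_v(t)+\beta_v(t)\le1$, these two intervals share at most one point. Their total length is $f_v(J_{t-1})-f_v(J_{t-2})$. So unscheduled nodes join independently with the probabilities (2), and scheduled nodes join with certainty. This is the transition law of the process with schedule $\min\{\tau',\tau''\}$.

Finally, $J_t\subseteq I'_t\cup I''_t$, and a union bound gives (8). □
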